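# Trivial Insulators Suffice: A Sharp Generalization Theorem for Local Gauge Equivariant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. observed that a gauge equivariant network trained only on samples of Chern number zero predicts nonzero Chern numbers after a rescaling. We ask how far the error on trivial samples controls the error on all other samples. We answer this for slowly varying samples in every dimension, with any number of bands, and for any network whose output is a sum of local gauge invariant terms. If the output is at most $\eta$ on trivial samples, then on all somewhat smoother samples it lies within $K\eta$ of a single characteristic number. The constant $K$ does not depend on the grid size, the number of bands or the weights, and it tends to the optimal value $1$ for small receptive fields and smooth test samples. The receptive field may span any fixed fraction below one half of the side of the Brillouin zone, and this threshold is sharp. We also show that networks acting site by site cannot approximate the second Chern number.

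## 1 Introduction

Topological insulators are classified by global invariants of their occupied bands, such as the Chern number. Neural networks that predict these invariants usually compute a local quantity and sum it over the Brillouin zone. Huang et al. [1] built a gauge equivariant network of this kind, GEBLNet, and ran an unusual experiment with it. They removed every nontrivial sample from the training data, so that all labels were zero, and added a loss term that keeps the local outputs from being constant. The trained model predicted nonzero Chern numbers up to one overall factor.

Standard bounds for distribution shift do not explain this. Training and test samples lie in different topological sectors, and slowly varying samples cannot be deformed from one sector into another. A general function can vanish on the trivial sector and be arbitrary elsewhere. For a local function, one might expect a small training error to be amplified by the number of sites or by the size of the Chern number.

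We therefore ask: *if a local network is nearly zero on trivial insulators, how close must it be to a topological invariant on the others?* We show that essentially no amplification occurs. In detail:

- We prove that the test error, measured against the best characteristic number, is at most a constant times the error on trivial samples, and that the constant is asymptotically $1$ (Theorem 3). Neither continuity nor weight sharing is assumed. A version for finite training sets and mean absolute error follows (Corollary 4).
- We locate the critical receptive field at half the side of the grid. Just above it, a network can vanish on every trivial sample without being a topological invariant at all (Proposition 5).
- For GEBLNet in two dimensions, we give an explicit bound for arbitrary links and unseen grid sizes (Proposition 2). In four dimensions, we construct a trivial sample that looks like a Chern insulator at every site, which rules out the second Chern number for this architecture (Proposition 6).

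## 2 Literature Review

Generalization to unseen values of an invariant was observed for winding numbers in [2], and [3] learns invariants from topology preserving deformations. The layers used in [1] come from [4]. In [5], a cup product is built into the network by hand. We know of no earlier bound on the error on nontrivial samples in terms of the error on trivial ones.

The closest mathematical work concerns densities whose sum is *exactly* invariant under deformations. Lüscher [6] showed that a smooth, translation covariant, local $\mathrm U(1)$ density with this property is a Chern density plus a divergence; see [7] for all dimensions. The non-abelian problem arises in the construction of chiral gauge theories, for which see [8] in perturbation theory and the recent preprint [9]. We claim no novelty for the exact, short-range case of our theorem. Our subject is approximate vanishing on a single sector, with uniform constants and with ranges comparable to the whole grid.

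Our main external tool is the theorem on Lipschitz homotopies of Chambers, Dotterrer, Manin and Weinberger [10]. The passage from links to bundles follows ideas of [11, 12]. Lemma 1 is an elementary case of Whitney's inequality [13], and the algebraic part of Lemma 12 is a variant of the classification of quasiaffine functions of differential forms [14].

## 3 Learning from Trivial Topologies

### 3.1 Samples and their Chern numbers

Let $d\ge2$ and $N\ge1$. A *sample of period $L$* is an $L$-periodic family of links $U^\mu_k\in\mathrm U(N)$, with $k\in\mathbb Z^d$ and $1\le\mu\le d$. Gauge transformations act by $U_k^\mu\mapsto\Omega_k^\dagger U_k^\mu\Omega_{k+\hat\mu}$. The Wilson loops are
$$W_k^{\mu\nu}=U_k^\mu U_{k+\hat\mu}^\nu(U_{k+\hat\nu}^\mu)^\dagger(U_k^\nu)^\dagger .$$
We write $\mathcal A_L(\epsilon)$ for the set of samples with $\|W_k^{\mu\nu}-1\|\le\epsilon$ everywhere, in operator norm.

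There is an $\epsilon_0=\epsilon_0(d,N)>0$ such that, if $L^{-2}\le\epsilon_0$, every $U\in\mathcal A_L(\epsilon_0)$ determines a rank $N$ bundle $E(U)$ over the Brillouin torus. One chooses Bloch vectors whose overlaps approximate the links and interpolates them (Appendix A). We call $U$ *trivial* if $E(U)$ is trivial.

Let $\mathcal I$ be the set of subsets $I\subset\{1,\dots,d\}$ with $|I|\in\{2,4,\dots,2N\}$. The *Chern number* $x_I(U)\in\mathbb Z$ is the integral of $c_{|I|/2}(E(U))$ over the coordinate torus in the directions $I$. Put $\theta(W)=\arg\det W\in(-\pi,\pi]$. Up to a sign convention, $x_{\{\mu,\nu\}}$ is the lattice Chern number of [15],
$$\tilde C=\frac1{2\pi}\sum_{k}\theta(W_k^{\mu\nu}),\tag{1}$$
where $k$ runs over one $\mu\nu$-plane.

We collect the Chern numbers into an exterior form $x=\sum_I x_Ie_I$ and write $x^{(j)}$ for its part of degree $2j$.

**Definition 1.** A *characteristic number* is a real linear combination of coefficients of the forms $x^{(j_1)}\wedge\dots\wedge x^{(j_r)}$ with $r\ge1$. We denote the space of these polynomials by $\mathcal P$ and abbreviate $P(x(U))$ to $P(U)$.

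For $d=2$, the space $\mathcal P$ consists of the multiples of the Chern number. For $d=4$ and $N\ge2$, it is spanned by the six first Chern numbers, $\int c_1^2$ and $\int\mathrm{ch}_2$, where $\mathrm{ch}_2=\frac12c_1^2-c_2$. The last of these is the second Chern number in the convention of [1].

### 3.2 Local networks

**Definition 2.** A *network with receptive field $R$*, for an integer $1\le R<L$, is a function
$$F(U)=\sum_{k\in(\mathbb Z/L)^d}q_k(U),$$
where $q_k$ is an arbitrary real gauge invariant function of the links in the window $k+[0,R]^d$.

GEBLNet has $R=1$ at any depth, and gauge equivariant convolutions increase $R$. Allowing discontinuous $q_k$ accommodates the trace normalization layer of [1].

### 3.3 GEBLNet in two dimensions

We begin with the setting of the original experiment. The links are arbitrary, the label is (1), and $F=\sum_kg(W_k)$ for a class function $g$.

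**Lemma 1.** *Let $\psi$ be a bounded function on a compact interval of $\mathbb R$ or $\mathbb Z$. Suppose $|\psi(a+b)-2\psi(a)+\psi(a-b)|\le\eta$ wherever this is defined. Then $\psi$ is within $\eta$ of the affine function that agrees with it at the endpoints.*

*Proof.* The difference $r$ vanishes at the endpoints. Every point is the midpoint of an endpoint and a point of the interval, so $2\sup|r|\le\sup|r|+\eta$. ∎

**Proposition 2.** *Let $g$ be a bounded class function on $\mathrm U(N)$. Suppose $|\sum_kg(W_k)|\le\eta$ for all samples with $\tilde C=0$ on a grid with $V=L^2\ge4$ sites. Then for some $\kappa\in\mathbb R$,*
$$|g(W)-\kappa\,\theta(W)/2\pi|\le100\,\eta/V\qquad\text{for all }W\in\mathrm U(N).$$
*In particular, $|F-\kappa\tilde C|\le100\,\eta V'/V$ on every grid with $V'$ sites.*

*Proof.* Any diagonal unitaries $W_k$ with $\prod_k\det W_k=1$ are the Wilson loops of a sample. To see this, take diagonal links, and multiply those in direction 1 that cross a fixed seam by a cyclic permutation matrix. This describes a $\mathrm U(1)$ field on an $NL\times L$ torus, whose plaquette phases are the diagonal entries of the $W_k$. The only constraint on these phases is that their product is 1.

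The sample with identity links gives $|g(1)|\le\eta/V$. Suppose $\theta(A_1)+\theta(A_2)+\theta(A_3)=0$. Placing $\lfloor V/3\rfloor$ copies of each conjugacy class, and the identity elsewhere, gives
$$|g(A_1)+g(A_2)+g(A_3)|\le\tau:=9\eta/V.$$
Put $\psi(s)=g(e^{is/N}1)$. Comparing the triples of phases $(a+b,a-b,-2a)$ and $(a,a,-2a)$ bounds the second differences of $\psi$ on $[-\pi/2,\pi/2]$ by $2\tau$. By Lemma 1 and the bound on $\psi(0)$, there is an $\alpha$ with $|\psi(s)-\alpha s|\le5\tau$ on this interval. Finally $|g(W)+2\psi(-\theta(W)/2)|\le\tau$, so $|g(W)-\alpha\theta(W)|\le11\tau$. ∎

This accounts for the single rescaling factor in [1], and for the observed agreement between the local outputs and the local fluxes. For small $\eta$, the standard deviation loss of [1] excludes $\kappa=0$.

## 4 Theoretical Foundations of Training on Trivial Samples

The preceding proof rearranges plaquettes freely. That is not possible when the network couples different sites, or when $d\geq3$ and the Wilson loops obey the Bianchi identity. Our main result covers both situations.

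**Theorem 3 (Generalization from trivial samples).** *Fix $d\ge2$ and $0<\rho<\frac12$. There is a constant $K=K(d,\rho)$, and for each $N$ a margin $C_0=C_0(d,\rho,N)\geq 1$, with the following property. Let*
$$R\le\rho L,\qquad \epsilon\le\epsilon_0,\qquad L^{-2}\le\epsilon'\le\epsilon/C_0 .$$
*Let $F$ be a network with receptive field $R$ such that $|F(T)|\le\eta$ for every trivial $T\in\mathcal A_L(\epsilon)$. Then there is a $P\in\mathcal P$, independent of $\epsilon'$, such that*
$$|F(U)-P(U)|\le\left(1+K\frac RL+K\sqrt{\frac{C_0\epsilon'}{\epsilon}}\right)\eta\qquad\text{for all }U\in\mathcal A_L(\epsilon').\tag{2}$$

The factor in (2) never exceeds $1+2K$, although the test samples can have Chern numbers that grow like a power of $L$. The leading term $1$ is optimal, as the constant network $F=\eta$ shows.

The complete proof is in Appendix B.

*Sketch of proof.* A deformation of a sample inside a cube of side $\gamma L$, for a small constant $\gamma$, can be copied into a trivial sample. It therefore changes $F$ by at most $2\eta$. By [10], two samples with the same bundle are joined by a number of such deformations that does not depend on $L$. Passing to a finite cover removes torsion invariants, so $F$ is within $O(\eta)$ of a function $\Phi(x)$ of the Chern numbers.

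Next, we insert topological charge into two slabs that no window sees together. The two changes of $F$ add exactly, so $\Phi$ has small second differences in certain directions. This forces $\Phi$ to be close to $\mathcal P$.

Finally, a sample can be made trivial by changing it in $d$ thin slabs. Among many possible positions of these slabs, some barely affect $F-P$. This gives the leading constant $1$.

The worst-case hypothesis can be replaced by the training loss on a suitable finite set.

**Corollary 4.** *Let the parameters be as in Theorem 3. For every finitely supported test distribution on $\mathcal A_L(\epsilon')$, there is a finitely supported training distribution on the trivial samples of $\mathcal A_L(\epsilon)$ such that every network with receptive field $R$ satisfies*
$$\min_{P\in\mathcal P}\mathbb E_{\rm test}|F-P|\le K'\,\mathbb E_{\rm train}|F|,\qquad K'=K'(d,\rho).$$

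*Proof.* Represent a sample by the formal sum $[U]$ of the pairs $(k,\ \text{gauge class of }U\text{ on the window at }k)$. Networks are exactly the linear functionals on the free vector space over such pairs.

Restrict $\mathcal P$ to the test set and choose a basis $P_1,\dots,P_D$. Here $D$ is bounded in terms of $d$. Choose test samples $V_1,\dots,V_D$ maximizing $|\det(P_i(V_j))|$. By Cramer's rule, each test sample $U$ has coefficients $|b_j|\le1$ with $P(U)=\sum_jb_jP(V_j)$ for all $P\in\mathcal P$.

Put $z_U=[U]-\sum_jb_j[V_j]$. Theorem 3 gives $|F(z_U)|\le K_1\sup_T|F(T)|$ for all $F$, where $K_1=(1+D)(1+2K)$ and $T$ runs over the trivial samples. Hence $z_U$ lies in the span of the $[T]$. On this span, apply the Hahn–Banach theorem to the seminorm $\inf\{\sum|a_i|:z=\sum a_i[T_i]\}$. It gives a finite representation $z_U=\sum_ia_i[T_i]$ with $\sum_i|a_i|\le2K_1$.

If $P_F\in\mathcal P$ agrees with $F$ on the $V_j$, then $F(U)-P_F(U)=\sum_ia_iF(T_i)$. Average the measures $\sum_i|a_i|\delta_{T_i}$ over $U$ and normalize. ∎

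## 5 Consequences for the Network Architecture

**Size of the receptive field.** Neither the bound on $R$ nor the space $\mathcal P$ in Theorem 3 can be improved.

**Proposition 5.**

*(a) Let $2\pi/L^2<\epsilon'\le\epsilon_0$. There is a network with $R=\lfloor L/2\rfloor+1$ that vanishes on all trivial samples of $\mathcal A_L(\epsilon_0)$, but takes different values on two samples of $\mathcal A_L(\epsilon')$ with the same bundle.*

*(b) For large $L$, every $P\in\mathcal P$ is computed exactly on $\mathcal A_L(\epsilon_0)$ by a network whose receptive field is bounded independently of $L$.*

*Proof.* (a) Any two plaquettes lie in a common window of side $\lfloor L/2\rfloor+1$. With $\theta_k=\theta(W_k^{12})$, the function
$$F=\sum_{k,l}\theta_k\theta_l^2$$
is therefore such a network. It vanishes on trivial samples by (1). Now take a sample with constant flux $2\pi/L^2$ in one band through the $12$-plaquettes. A small change of phase on one link in direction 1 preserves $\sum_k\theta_k\neq0$ and strictly increases $\sum_l\theta_l^2$.

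Part (b) is proved at the end of Appendix A. ∎

**Four dimensions.** Call a network *site-local* if $F=\sum_kg\big((W_k^{\mu\nu})_{\mu<\nu}\big)$ for a single function $g$. Every GEBLNet is site-local, and so is the label $\tilde C_2$ used for the four-dimensional experiment in [1]. As noted there, this label need not be an integer. We show that no choice of $g$ repairs it.

**Proposition 6.** *Let $d=4$, $4\mid L$ and $t=2\pi j/L^2\le\epsilon_0$, where $j$ is a positive integer. Every site-local network satisfies*
$$\sup_{U\in\mathcal A_L(t)}\Big|F(U)-\int\mathrm{ch}_2(E(U))\Big|\ge Nj^2 .$$
*Suppose also that $N\ge2$ and that $F$ satisfies the hypotheses of Theorem 3 with $\epsilon'=t$. Then the coefficients of $\int c_1^2$ and $\int\mathrm{ch}_2$ in $P$ are $O(\eta/j^2)$. In particular, if $\eta=0$, then $P$ is a combination of the six first Chern numbers.*

*Proof.* Let $D$ be a diagonal matrix with entries in $\{0,\pm1\}$. Put $c=\cos\frac\pi2(k_1-k_2)$ and $s=\sin\frac\pi2(k_1-k_2)$. Define a sample $T$ by
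$$U_k^1=U_k^2=1,\qquad U_k^3=e^{itcD},\qquad U_k^4=e^{-itsD}.$$
Shrinking $t$ to zero shows that $T$ is trivial. Its Wilson loops are $e^{it\omega_{\mu\nu}D}$, where $\omega_{12}=\omega_{34}=0$ and
$$(\omega_{13},\omega_{14},\omega_{23},\omega_{24})=(-c-s,\;s-c,\;s-c,\;c+s).$$
Thus $\omega$ takes the four values $\pm(-1,-1,-1,1)$ and $\pm(-1,1,1,1)$, each on a quarter of the sites. All four have Pfaffian $\omega_{14}\omega_{23}-\omega_{13}\omega_{24}=2$.

Since $tL^2\in2\pi\mathbb Z$, each of these values is also the constant flux of a diagonal sample $V_i\in\mathcal A_L(t)$. Every site-local network then satisfies
$$F(T)=\tfrac14\big(F(V_1)+F(V_2)+F(V_3)+F(V_4)\big).\tag{3}$$
Each $E(V_i)$ is a sum of line bundles. By (1), it has $\int\mathrm{ch}_2=2j^2\operatorname{Tr}D^2$ and $\int c_1^2=4j^2(\operatorname{Tr}D)^2$. For $D=1$, equation (3) forces an error of at least $Nj^2$ on one of the five samples.

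Let $\alpha$ and $\beta$ be the coefficients of $\int c_1^2$ and $\int\mathrm{ch}_2$ in $P$. The first Chern numbers cancel in the average (3), so (2) gives
$$j^2\,|4\alpha(\operatorname{Tr}D)^2+2\beta\operatorname{Tr}D^2|\le(2+2K)\eta .$$
Take $D=\mathrm{diag}(1,-1,0,\dots)$ and then $D=\mathrm{diag}(1,0,\dots)$. ∎

For $D=1$, the label $\tilde C_2$ assigns the value $2Nj^2$ to the trivial sample $T$. Computing the second Chern number on all of $\mathcal A_L(t)$ thus requires layers that couple different sites, or a readout other than a sum.

**Scope.** Theorem 3 requires small Wilson loops and large grids, and we have not computed its constants. The small grids with Haar distributed links used in [1] are covered only by Proposition 2. We do not know whether the margin $C_0$ can be chosen independently of $N$. The results concern networks with small training error and do not assert that gradient descent finds one.

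## A Bundles of Lattice Samples

In both appendices, $K$ denotes constants that depend only on $d$ and $\rho$, while $C$ may also depend on $N$. Their values may change between occurrences.

### A.1 From links to projectors

A *$\delta$-frame* for a sample $U$ is a family of matrices $v_k\in\mathbb C^{M\times N}$, with the same period as $U$, such that
$$v_k^\dagger v_k=1,\qquad\|v_kU_k^\mu-v_{k+\hat\mu}\|\le\delta .$$

**Lemma 7.** *If $1/L\le\delta\le1$, every $U\in\mathcal A_L(\delta^2)$ has a $C\delta$-frame with $M=2^dN$.*

*Proof.* Let $a=\lceil\delta L\rceil$, $\chi_0(s)=|\cos(\pi as/L)|$ and $\chi_1(s)=|\sin(\pi as/L)|$. For $\sigma\in\{0,1\}^d$, put $\chi_\sigma(y)=\prod_\mu\chi_{\sigma_\mu}(y_\mu)$. These functions are $C\delta$-Lipschitz, and $\sum_\sigma\chi_\sigma^2=1$.

The set $\{\chi_\sigma>0\}$ is a disjoint union of open cubes of side at most $1/\delta$. In each cube, let $g_k^\sigma$ be the product of the links along the path from its lowest site to $k$ that follows the coordinate directions in order. For a link inside the cube, $g_k^\sigma U_k^\mu(g^\sigma_{k+\hat\mu})^\dagger$ is a product of at most $d/\delta$ conjugates of Wilson loops. It is therefore within $d\delta$ of the identity. If a link is not contained in one cube, then $\chi_\sigma\le C\delta$ at both of its ends. Stacking the blocks $\chi_\sigma(k)g_k^\sigma$ gives the frame $v_k$. ∎

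Given a $\delta$-frame, the projectors $\Pi_k=v_kv_k^\dagger$ at neighboring sites differ by at most $2\delta$. Interpolate them multilinearly and take the spectral projector for the eigenvalues above $\frac12$. For $\delta$ below a constant $\delta_0(d,N)$, this gives a $C\delta$-Lipschitz map $\phi_v$ from the torus to the Grassmannian $\mathrm{Gr}_N(\mathbb C^M)$. Let $E(U)$ be the pullback of the tautological bundle.

Two $\delta$-frames $v,v'$ are joined by the $\delta$-frames obtained by stacking $v\cos s$ and $v'\sin s$. Hence $E(U)$ does not depend on the frame. We choose $\epsilon_0$, nonincreasing in $N$, so that Lemma 7 provides $\delta_0/2$-frames on $\mathcal A_L(\epsilon_0)$. Such a frame is a $\delta_0$-frame for all nearby samples. Thus $E(U)$ is constant along continuous paths in $\mathcal A_L(\epsilon_0)$.

Each link differs by at most $C\delta$ from the Berry parallel transport of $\phi_v$, and the Berry flux through a plaquette is at most $C\delta^2$. For small $\delta_0$, the phase $\theta(W)$ therefore equals this flux, up to a sign convention and the lattice curl of a real function on the links. Summing over a plane gives (1).

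### A.2 From projectors to links

Let $\phi$ be a $\delta$-Lipschitz map from the torus to a Grassmannian, with $\delta$ small. Choose an orthonormal basis $v_k$ of each $\phi(k)$, and define
$$(U^\phi)_k^\mu=\mathrm{pol}(v_k^\dagger v_{k+\hat\mu}),$$
where $\mathrm{pol}$ is the unitary part of the polar decomposition. Changing the bases is a gauge transformation.

For sites $a,b,c$ of one plaquette, we have $\|\Pi_a(1-\Pi_b)\Pi_c\|\le C\delta^2$. Hence each overlap $v_a^\dagger v_b$ is within $C\delta^2$ of its unitary part. The product $v_a^\dagger\Pi_b\Pi_c\Pi_ev_a$ of the overlaps around the plaquette is within $C\delta^2$ of the identity, as one sees by deleting the projectors in turn. So $U^\phi\in\mathcal A_L(C\delta^2)$.

Moreover, $v$ is a $C\delta$-frame for $U^\phi$, and $\phi_v$ is uniformly close to $\phi$. Therefore $E(U^\phi)$ is the bundle of $\phi$.

### A.3 Pullbacks

Let $h=(h_1,\dots,h_d)$ be a product of maps $\mathbb Z\to\mathbb Z$ that descends to a map between periodic grids. Suppose its *steps* $|h_\mu(s+1)-h_\mu(s)|$ are at most $a$, with $a\geq1$. Define $(h^*U)_k^\mu$ as the product of the links along the straight path from $h(k)$ to $h(k+\hat\mu)$.

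A plaquette is sent to a rectangle of at most $a^2$ plaquettes. The bound on $\|W-1\|$ thus grows by a factor of at most $a^2$. If $v$ is a $\delta$-frame for $U$, then $v\circ h$ is an $a\delta$-frame for $h^*U$. For small $a\delta$, it follows that $E(h^*U)\cong h^*E(U)$, where $h$ is extended piecewise linearly. In particular, $h^*U$ is trivial if every $h_\mu$ has degree zero.

*Proof of Proposition 5(b).* Use the construction of Lemma 7 with $\delta=\sqrt{\epsilon_0}$, but give every cube its own block of rows. A gauge transformation then conjugates all the $\Pi_k$ by one constant block diagonal unitary. The Chern forms of $\phi_v$ on a unit cell are therefore gauge invariant, and they depend only on links within distance $C$. Integrating their products, wedged with constant forms, over each unit cell defines the required $q_k$. ∎

## B Proof of the Generalization Theorem

Put
$$\delta^2=\epsilon/C_0,\qquad\gamma=(1-2\rho)/4,\qquad\mathrm{Gr}=\mathrm{Gr}_N(\mathbb C^{2^dN}).$$
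By hypothesis, $\delta\ge1/L$. All samples below satisfy $\|W-1\|\le C\delta^2$, and all frames are $C\delta$-frames, with constants $C$ independent of $C_0$. We choose $C_0$ last. It is taken so large that $C\delta^2\le\epsilon$, that $C\delta$ is small enough for Appendix A, and that $\gamma L\ge8$.

Extend the $q_k$ periodically in $k$. For a sample of period $mL$, set
$$\bar F(U)=m^{-d}\sum_{k\in(\mathbb Z/mL)^d}q_k(U).$$
This value does not change when $m$ is replaced by a multiple, and it equals $F(U)$ for $m=1$.

### B.1 Topological input

We use the following published result.

**Theorem ([10, Theorem B]).** *Let $X$ be a finite $d$-dimensional complex. Let $Y$ be a simply connected finite complex that is rationally equivalent to a product of Eilenberg–MacLane spaces through dimension $d$. For $\lambda\ge1$, any two homotopic $\lambda$-Lipschitz maps $X\to Y$ are joined by a homotopy $X\times[0,1]\to Y$ that is $C(X,Y)\lambda$-Lipschitz.*

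The Chern classes define a rational equivalence
$$c:B\mathrm U(N)\to\prod_{j\le N}K(\mathbb Z,2j).$$
The inclusion $\mathrm{Gr}\to B\mathrm U(N)$ is $(2(2^d-1)N+1)$-connected, and this number exceeds $d+2$. So the theorem applies to $Y=\mathrm{Gr}$. Also, homotopy classes of maps from a $d$-complex to $\mathrm{Gr}$ correspond to isomorphism classes of rank $N$ bundles.

**Lemma 8.** *There is an even integer $n=n(d,N)$ with the following property. Let $X$ be a product of $d$ finite wedges of circles, and let $[n]:X\to X$ be the map that has degree $n$ on each circle.*

*(a) For any classes $y_j\in H^{2j}(X;\mathbb Z)$, $1\le j\le N$, some rank $N$ bundle has $c_j=n^{2j}y_j$.*

*(b) Rank $N$ bundles on $X$ with equal Chern classes have isomorphic pullbacks under $[n]$.*

*Proof.* The homotopy groups $\pi_i$ of the homotopy fiber of $c$ are finite. Both spaces are simply connected, so $c$ factors as a tower of principal fibrations with fibers $K(\pi_i,i)$, $i\ge1$ [16, §4.3].

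At stage $i$, the obstruction to lifting a map lies in $H^{i+1}(X;\pi_i)$. The obstruction to lifting a homotopy with given ends lies in $H^i(X;\pi_i)$. Both are natural in $X$ and vanish for $i>d$. The map $[a]$ acts on $H^i(X;A)$ by $a^i$ for every coefficient group $A$. Precomposing with $[|\pi_i|]$ therefore kills the obstruction at stage $i$. Take $n=2\prod_{i\le d}|\pi_i|$. ∎

### B.2 The Chern numbers determine the output

**Lemma 9.** *Let $(U_s)_{0\le s\le1}$ be a continuous path in $\mathcal A_{mL}(C\delta^2)$. Suppose it changes only the links in a lattice cube $B$ of side at most $\gamma L$, together with their periodic copies. Then*
$$|\bar F(U_1)-\bar F(U_0)|\le2\eta/m^d .$$

*Proof.* Enlarge $B$ by $R$ on every side to obtain a cube $B^+$. Its side is at most $(2\rho+\gamma)L=(1-3\gamma)L$. Choose $L$-periodic maps $h_\mu:\mathbb Z\to\mathbb Z$, with steps at most $1/\gamma$, such that $h$ is the identity on $B^+$. By Section A.3, $T_0=h^*U_0$ is a trivial sample of period $L$ that agrees with $U_0$ on $B^+$.

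Define $T_s$ by replacing the links of $T_0$ in $B$, and in its $L$-periodic copies, by the links of $U_s$ in $B$. Every affected plaquette lies in a copy of $B^+$ and is thus a plaquette of $U_s$. So $T_s$ is a continuous path in $\mathcal A_L(\epsilon)$, and $T_1$ is trivial.

Every window that meets $B$ lies in $B^+$, whose side is less than $L$. Therefore
$$m^d\big(\bar F(U_1)-\bar F(U_0)\big)=F(T_1)-F(T_0),$$
and the right side has modulus at most $2\eta$. ∎

**Lemma 10.** *If $U,U'\in\mathcal A_{nL}(C\delta^2)$ have equal Chern numbers, then $|\bar F(U)-\bar F(U')|\le K\eta$.*

*Proof.* Regard both samples as having period $mL$, with $m=n^2$. By Lemma 8(b), their bundles are then isomorphic.

By a *sweep* we mean a rule that assigns a sample $U[t]\in\mathcal A_{mL}(C\delta^2)$ to each $C/L$-Lipschitz function $t$ from the torus to $[0,1]$. Each link must be a continuous function of the values of $t$ at its two ends.

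Choose a partition of unity on the torus consisting of at most $Km^d$ functions, each $K/L$-Lipschitz and supported in a cube of side $\gamma L/2$. Switch these functions on one at a time. Each stage is a path to which Lemma 9 applies. Hence every sweep satisfies
$$|\bar F(U[1])-\bar F(U[0])|\le Km^d\cdot 2\eta/m^d= 2K\eta.\tag{4}$$

We join $U$ to $U'$ by three sweeps. Take frames $v,v'$ from Lemma 7, and put $\phi=\phi_v$ and $\phi'=\phi_{v'}$.

*From $U$ to $U^\phi$.* Use the bases $v_k$ to define $U^\phi$. Corresponding links of $U$ and $U^\phi$ then differ by at most $C\delta$. On each link, put $Z(s)=(1-s)U+sU^\phi$, and set $U[t]_k^\mu=\mathrm{pol}\,Z_k^\mu(t(k))$. Since
$$Z^\dagger Z=1-s(1-s)(U-U^\phi)^\dagger(U-U^\phi),$$
omitting $\mathrm{pol}$ changes a Wilson loop by at most $C\delta^2$. Replacing $t$ by a constant $s$ on the plaquette costs at most $C\delta/L\le C\delta^2$. The remaining product of four factors has second derivative at most $C\delta^2$ in $s$. It is within $C\delta^2$ of the identity at $s=0$ and $s=1$, hence for all $s\in[0,1]$. So this rule is a sweep.

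*From $U^\phi$ to $U^{\phi'}$.* Rescaled to the unit torus, $\phi$ and $\phi'$ are homotopic $C\delta L$-Lipschitz maps, and $\delta L\ge1$. Apply [10, Theorem B] and scale back. We obtain a homotopy $H(y,s)$ that is $C\delta$-Lipschitz in $y$ and $C\delta L$-Lipschitz in $s$. For a $C/L$-Lipschitz function $t$, the map $y\mapsto H(y,t(y))$ is therefore $C\delta$-Lipschitz. Let $U[t]$ be its sample from Section A.2, with bases chosen continuously along each path $s\mapsto H(k,s)$. This is a sweep.

The third sweep, from $U^{\phi'}$ to $U'$, is constructed like the first. Consecutive endpoints agree up to gauge, so (4) proves the lemma. ∎

### B.3 Inserting topological charge

The number $x_I(U)$ is the integral of the pullback, under $\phi_v$, of a fixed closed form on $\mathrm{Gr}$. Hence $|x_I(U)|\le(C\delta L)^{|I|}$ on $\mathcal A_L(\delta^2)$. We may thus choose a positive integer $\lambda\le C\delta L$ such that these Chern numbers lie in
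$$\mathcal B=\{x\in\mathbb Z^{\mathcal I}:|x_I|\le\lambda^{|I|}\}.$$
We also take $\lambda$ divisible by the constant $n_0(d)$ of Lemma 12 below.

Call $u\in\mathbb R^{\mathcal I}$ a *slab direction* if $\xi\wedge u=0$ for some $\xi$ of the form $e_\mu$ or $e_\mu+e_\nu$, with $\mu\ne\nu$.

**Lemma 11.** *There is a function $\Phi:\mathcal B\to\mathbb R$ with $|F(U)-\Phi(x(U))|\le K\eta$ on $\mathcal A_L(\delta^2)$, and*
$$|\Phi(x+u)-2\Phi(x)+\Phi(x-u)|\le K\eta\tag{5}$$
*whenever $u$ is a slab direction and $x,x\pm u\in\mathcal B$.*

*Proof.* Say that a sample in $\mathcal A_{nL}(C\delta^2)$ *represents* $x$ if its Chern numbers are $n^{|I|}x_I$. A sample $U\in\mathcal A_L(\delta^2)$, regarded as having period $nL$, represents $x(U)$. We construct further representatives.

Let $X_\mu$ be a wedge of circles indexed by the pairs $(I,b)$ with $\mu\in I\in\mathcal I$ and $0\le b<|I|$. Let $z_{\mu,I,b}\in H^1(X_\mu;\mathbb Z)$ be the dual classes, and put $X=\prod_\mu X_\mu$. By Lemma 8(a), there is a Lipschitz map $\phi_0:X\to\mathrm{Gr}$, depending only on $d$ and $N$, whose bundle has total Chern class
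$$1+\sum_{I,b}n^{|I|}\prod_{\mu\in I}z_{\mu,I,b}.$$
For loops $\ell_\mu:\mathbb R/\mathbb Z\to X_\mu$ with winding numbers $w_{\mu,I,b}$, put
$$\phi(y)=\phi_0\big(\ell_1(y_1/nL),\dots,\ell_d(y_d/nL)\big).$$
The Chern numbers of $\phi$ are $n^{|I|}x_I$, where $x_I=\sum_b\prod_{\mu\in I}w_{\mu,I,b}$.

For each $(I,b)$, consider the $|I|-1$ winding numbers with $\mu\ne\min I$. Set $b$ of them equal to $\lambda$ and the others equal to 1. Then
$$x_I=\sum_{b<|I|}\lambda^b\,w_{\min I,I,b}.$$
Every integer of modulus at most $K\lambda^{|I|}$ has such an expansion with digits of modulus at most $K\lambda$. The loops can then be taken $K\lambda$-Lipschitz. So $\phi$ is $C\delta$-Lipschitz, and $U^\phi$ represents $x$. Define $\Phi(x)$ as the value of $\bar F$ on one such sample. Lemma 10 gives the first assertion.

To prove (5), suppose first that $e_1\wedge u=0$. Then $u_I\ne0$ only if $\min I=1$. Represent $x-u$ as above, with $\ell_1$ resting at the base point during the intervals $[0,\gamma]$ and $[\frac12,\frac12+\gamma]$. Take a loop in $X_1$ whose winding numbers are the digits of $u$. Insert it into neither interval, the first, the second, or both. The resulting samples $U_{00},U_{10},U_{01},U_{11}$ represent $x-u$, $x$, $x$ and $x+u$.

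For a general $\xi$, fix $A\in\mathrm{GL}_d(\mathbb Z)$ with first row $\xi$, so that $A^*e_1=\xi$. Carry out the same construction for $(A^*)^{-1}x$ and $(A^*)^{-1}u$, and precompose the four maps with $A$. Only finitely many matrices occur, so the bounds persist.

In every case, the two insertions change $\phi(k)$ only when $\xi\cdot k/nL$ lies, modulo 1, in the respective interval. Across one window this quantity varies by at most
$$2R/nL\le\rho<\tfrac12-\gamma .$$
No window sees both insertions. Comparing the terms $q_k$ one by one gives
$$\bar F(U_{11})-\bar F(U_{10})-\bar F(U_{01})+\bar F(U_{00})=0 .$$
Four applications of Lemma 10 yield (5). ∎

### B.4 Characteristic numbers are stable

**Lemma 12.** *There is an integer $n_0=n_0(d)$ with the following property. If $n_0\mid\lambda$ and $\Phi$ satisfies (5), then $\Phi$ is within $K\eta$ of an element of $\mathbb R\oplus\mathcal P$ on $\mathcal B$.*

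*Proof.* For fixed $d$, only finitely many index sets $\mathcal I$ occur as $N$ varies. The constants below can therefore be chosen independently of $N$.

*Step 1: reduction to a polynomial.* Let $S_I$ be affine interpolation in the variable $x_I$ between the endpoints $\pm\lambda^{|I|}$. Each $S_I$ is a contraction in the supremum norm. Each $e_I$ is a slab direction, so Lemma 1 gives $\|\Phi-S_I\Phi\|_\infty\le K\eta$. By telescoping, $Q=(\prod_IS_I)\Phi$ is within $K\eta$ of $\Phi$. It is a polynomial of degree at most one in each variable, and it satisfies (5) with a larger constant.

*Step 2: reduction to an exact solution.* Rescale by $y_I=x_I/\lambda^{|I|}$. This preserves the slab directions and the space $\mathcal P$. Among the polynomials of degree at most one in each variable, let $\mathcal N$ be the subspace on which
$$Q(y+u)-2Q(y)+Q(y-u)=0$$
for all $y$ and all slab directions $u$.

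These are polynomial identities, so it suffices to impose them for rational $y,u$ with $y\pm u\in[-1,1]^{\mathcal I}$. By finite dimensionality, finitely many of these conditions already define $\mathcal N$. Let $n_0$ be a common denominator for the points involved. They correspond to points of $\mathcal B$, so $Q$ satisfies each defining condition up to $K\eta$. By linear algebra in a fixed finite-dimensional space, $Q$ is within $K\eta$ of $\mathcal N$, uniformly on $[-1,1]^{\mathcal I}$.

*Step 3: $\mathcal N\subset\mathbb R\oplus\mathcal P$.* Let $Q\in\mathcal N$. Taking $\xi=e_\mu$ shows that $Q$ is jointly affine in the variables $y_I$ with $\mu\in I$. So every monomial of $Q$ has the form $y_{I_1}\cdots y_{I_r}$ with disjoint sets $I_i$. Let $Q_S$ collect the terms with $\bigcup_iI_i=S$.

Fix $\mu\ne\nu$, and write
$$y=z+e_\mu\wedge a+e_\nu\wedge b+e_\mu\wedge e_\nu\wedge c,$$
where $z,a,b,c$ involve neither index. Then
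$$\sum_{S\ni\mu,\nu}Q_S=\beta_z(a,b)+\ell_z(c),$$
with $\beta_z$ bilinear and $\ell_z$ linear. The other $Q_S$ are affine in $(a,b)$ for fixed $z$. The second difference of $Q$ in the direction $(e_\mu+e_\nu)\wedge w$ is therefore $2\beta_z(w,w)$. So $\beta_z$ is antisymmetric.

Exchanging $e_\mu$ and $e_\nu$ sends $(z,a,b,c)$ to $(z,b,a,-c)$. It thus changes the sign of each $Q_S$ with $\mu,\nu\in S$. It follows that $Q_S$ is alternating under all permutations of $S$.

Up to sign, these permutations act transitively on the monomials of $Q_S$ with given block sizes $2j_1,\dots,2j_r$. An alternating polynomial of that type is therefore determined by one coefficient. The coefficient of $e_S$ in $y^{(j_1)}\wedge\dots\wedge y^{(j_r)}$ is such a polynomial, and it is nonzero because even forms commute. Hence $Q_S\in\mathcal P$ for $S\ne\emptyset$. ∎

### B.5 Completion of the proof

*Proof of Theorem 3.* By Lemmas 11 and 12, $F$ is within $K\eta$ of $a_0+P$ on $\mathcal A_L(\delta^2)$, for some $a_0\in\mathbb R$ and $P\in\mathcal P$. The sample with identity links shows that $|a_0|\le K\eta$. Thus $G=F-P$ satisfies
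$$|G|\le K_0\eta\quad\text{on }\mathcal A_L(\delta^2),\qquad K_0=K_0(d,\rho).\tag{6}$$

It remains to improve the constant. Let $U\in\mathcal A_L(\epsilon')$ and
$$p=\Big\lfloor\tfrac14\min\big(L/R,\ \delta/\sqrt{\epsilon'}\big)\Big\rfloor .$$
If $p=0$, then (6) already implies (2). Otherwise put $w=\lfloor L/2p\rfloor$, so that $w\ge2R$ and $w\ge L/4p$. Consider the intervals $[2jw,(2j+1)w]$, for $0\le j<p$, on the circle of length $L$.

For a set $J$ of these intervals, let $h_J$ be a map of the circle that is the identity outside them and makes one extra backward turn on each of them. Use the same turn on a given interval for every $J$. The map $h_J$ has degree $1-|J|$, and its steps can be taken to be at most $4p$. Let $U_J$ be the pullback of $U$ by $h_J$ in direction 1. It lies in $\mathcal A_L(16p^2\epsilon')\subset\mathcal A_L(\delta^2)$.

No window meets two of the intervals, so $F(U_J)-F(U)$ is additive in $J$. The pullback multiplies $x_I$ by $1-|J|$ if $1\in I$, and leaves it unchanged otherwise. Since $P$ is jointly affine in the $x_I$ with $1\in I$, the difference $P(U_J)-P(U)$ is additive too. Hence
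$$G(U_J)-G(U)=\sum_{j\in J}g_j,\qquad g_j=G(U_{\{j\}})-G(U).$$
By (6), each of these sums has modulus at most $2K_0\eta$. Summing the positive and the negative $g_j$ separately gives $\sum_j|g_j|\le4K_0\eta$. So some $j$ has $|g_j|\le4K_0\eta/p$.

Replace $U$ by this $U_{\{j\}}$, and repeat the argument in directions $2,\dots,d$. Every sample encountered is a pullback of the original one by a product map with steps at most $4p$, so (6) continues to apply. The final sample $T$ is a pullback by a map of degree zero in every direction. It is trivial, and so $|G(T)|=|F(T)|\le\eta$. We conclude that
$$|G(U)|\le(1+4dK_0/p)\,\eta .$$
Since $1/p\le8\big(R/L+\sqrt{C_0\epsilon'/\epsilon}\big)$, this proves (2). ∎
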